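# Overcharging Under Audit in Pay-Per-Token Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider of a large language model can raise a bill by reporting a longer tokenization of the same text. A recent sequential audit targets providers who do so at a fixed rate. We ask what a passed audit guarantees to an individual user when the provider can choose whom to overcharge and when to stop.

Consider $K$ users with $N$ requests each, and a provider who reports in real time and never under-reports. For $1\ll\log(K/s^2)\ll N$, we show that the largest amount by which each of $s$ users can be overcharged undetectably is

$$(1+\sqrt2+o(1))\,\sigma\sqrt{N\log(K/s^2)}$$

tokens, where $\sigma^2$ is the average variance of the token count given the prompt and the text. If reports can be delayed by a fraction $\kappa$ of the billing period, the constant becomes $\sqrt2+\sqrt{1+\kappa}$. We give a policy that attains this threshold against every audit, and an audit that enforces it against every such provider. For a single user audited forever, the undetectable overcharge obeys a law of the iterated logarithm with the same constant $1+\sqrt2$.

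## 1 Introduction

Cloud providers of large language models (LLMs) typically charge a fixed price per token. A string has many tokenizations, and only the provider knows which one the model generated. The provider can therefore charge for a longer one (Velasco et al., 2025a).

Velasco et al. (2025b) proposed an audit for this behavior. The auditor compares each reported count with the average number of tokens the model uses for the same string, and accumulates the differences in a martingale. Their detection guarantees concern a provider who applies one fixed policy to every request.

A user, however, needs a different guarantee: *if the provider has passed the audit, how wrong can my own bill be?*

The question is subtle because the provider sees the noise in the auditor's statistic. Suppose that, by chance, the model has written a user's answers with 100 fewer tokens than is typical for those texts. If the provider bills 140 tokens more than is typical, the auditor sees a deviation of 140, but the user has lost 240. The provider cannot predict which users will be lucky. It can, however, start overcharging many of them and continue only with those whose luck holds.

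**Our contributions.** We determine the exact first-order value of this advantage, for every model whose token count is not determined by the prompt and the text.

1. We construct a policy that overcharges an account for as long as its true token count keeps falling behind the average (Proposition 1).
2. We construct an audit with a finite-sample guarantee against every adaptive policy that never under-reports, including policies that coordinate across users (Theorem 2).
3. We show that the two match, for every reporting delay and throughout the sparse regime (Theorem 3).
4. We prove a sharp law of the iterated logarithm for a provider who is never flagged (Theorem 4).

**Further related work.** Hoque et al. (2026) show empirically that the audit of Velasco et al. (2025b) can be evaded with about 50% net inflation, by mixing large over-reports with small under-reports. Qiu et al. (2026) show how a provider can inflate the number of reasoning paths while evading a likelihood-ratio audit. Our work instead identifies the largest individual overcharge that survives every audit of the reported tokenizations.

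Mathematically, the closest result is the detection boundary for sparse Gaussian mixtures (Ingster, 1997; Donoho and Jin, 2004), which has sequential multi-stream versions (Gong et al., 2024). There, the signal is chosen independently of the noise. We borrow two ideas from that literature, truncating a likelihood ratio and scanning over thresholds, and find a different boundary when the signal can react to the noise. Smirnov (2024) studies an adversary who sees a whole sample and can perturb it in either direction.

Square-root laws for covert behavior are known in steganography (Ker, 2007), communication (Bash et al., 2013) and change detection (Ramtin et al., 2025). The use of the law of the iterated logarithm to monitor an agent goes back at least to Radner (1981). To our knowledge, the thresholds below are new.

## 2 Overcharging Under Audit as a Sparse Detection Problem

Following Velasco et al. (2025b), a request produces a pair $Y=(Q,\mathbf T)$. The prompt $Q$ is drawn from a fixed distribution on a countable set, and the LLM generates a token sequence $\mathbf T$ of length at most $L$. Let $P$ be the law of $Y$, and let $z(Y)=(Q,\mathtt{str}(\mathbf T))$ be the prompt together with the output text. For $y=(q,\mathbf t)$, define

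$$f(y)=\mathtt{len}(\mathbf t)-\mathbb E\big[\mathtt{len}(\mathbf T)\mid z(Y)=z(y)\big],\qquad \sigma^2=\mathbb E[f(Y)^2].$$

We assume $\sigma>0$.

A billing period has $N$ rounds. In round $i$, each user $j\in\{1,\dots,K\}$ makes a request, and the resulting pairs $Y_{j,i}$ are i.i.d. with law $P$. The provider reports $\widetilde Y_{j,i}$, which has the same prompt and text as $Y_{j,i}$.

For a set of rounds $I$, let

$$B_j(I)=\sum_{i\in I}f(Y_{j,i}),\qquad X_j(I)=\sum_{i\in I}f(\widetilde Y_{j,i}),\qquad A_j(I)=X_j(I)-B_j(I).$$

The auditor observes $X_j(I)$, which sums the evidence variables of Velasco et al. (2025b) with their baseline computed exactly. The auditor does not observe $B_j(I)$. The difference $A_j(I)$ is the *overcharge*, that is, the number of tokens billed minus the number generated. We write $A_j$ for the overcharge over the whole period.

Let $\mathcal F_i$ be generated by the provider's independent private randomness and all true pairs of rounds $1,\dots,i$.

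- A policy has **delay** $D\in\{0,\dots,N\}$ if the reports of round $i$ are $\mathcal F_{\min(i+D,N)}$-measurable. It is **online** if $D=0$.
- A policy is **inflating** if no report is shorter than the sequence generated. The random and heuristic policies studied by Velasco et al. (2025b) are online and inflating.
- A policy is **$\varepsilon$-undetectable** if the joint law of all its reports is within total variation distance $\varepsilon$ of their law under faithful reporting.

An audit with false positive rate $\alpha$ flags an $\varepsilon$-undetectable policy with probability at most $\alpha+\varepsilon$. This holds even if the auditor knows the model and the policy, reads every reported token, and has unlimited computation.

## 3 A Sharp Threshold for Undetectable Overcharging

We first construct the provider's policy and then the audit that matches it. All proofs are in Appendix A.

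### 3.1 Hiding an Overcharge in a Single Account

Define the tilted law

$$P_\theta(y)=P(y)\,\frac{e^{\theta f(y)}}{\mathbb E[e^{\theta f(Y)}\mid z(Y)=z(y)]}.$$

Tilting does not change the law of the prompt and the text. Given both, the length has a monotone likelihood ratio in $\theta$, so it is stochastically increasing in $\theta$.

For $u,v\ge0$, we can therefore couple $P_{-u}$ and $P_v$ by using the same prompt and text and matching the quantiles of the lengths. Let $\Gamma_{u,v}$ be the conditional law of the second coordinate given the first. This kernel preserves the prompt and the text, never shortens a sequence, and maps $P_{-u}$ to $P_v$.

Algorithm 1 applies the kernel for as long as the true outputs look as if they came from a negatively tilted law.

> **Algorithm 1.** It overcharges one account while its true token count stays low.
>
> **Input:** horizon $N$, delay $D$, scale $t>0$, slack $\delta\in(0,1)$.
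>
> 1. Set $v=\sigma^{-1}\sqrt{2t/N}$ and $u=\sigma^{-1}\sqrt{t/(N+D)}$. Let $u_i=2u$ for $i\le D$ and $u_i=u$ for $i>D$. Let $a_i=\frac{\sigma^2}{2}\sum_{m\le i}u_m^2$ and $b_i=ti/N$.
> 2. When $Y_i$ is generated, draw a candidate $Y_i'\sim\Gamma_{u_i,v}(Y_i,\cdot)$ and compute
> $$R_i=\prod_{m\le i}\frac{P_{-u_m}(Y_m)}{P(Y_m)},\qquad \Lambda_i=\prod_{m\le i}\frac{P_v(Y'_m)}{P(Y'_m)}.$$
> 3. Call round $i$ *on track* if $|\log R_i-a_i|\le\delta t$ and $|\log\Lambda_i-b_i|\le\delta t$.
> 4. If one of the first $D$ rounds is off track, report $Y_i$ in every round.
> 5. Otherwise, report $Y_i'$ up to and including the first round that is off track, and report $Y_i$ afterwards.

This policy is inflating and has delay $D$. The next proposition bounds its visibility in terms of $\chi^2(\mu\|\nu)=\sum_y(\mu(y)-\nu(y))^2/\nu(y)$.

**Proposition 1.** *For every $\delta\in(0,1)$ there is a constant $C=C(\delta,\sigma,L)$ such that the following holds whenever $C\le t\le N/C$. Let $\widetilde P$ be the law of the reports of Algorithm 1, let $A$ be its overcharge, and let $\gamma=e^{-tD/(N+D)}$. Then*

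$$\chi^2(\widetilde P\,\|\,P^N)\le2\gamma^2e^{6\delta t}$$

*and*

$$\Pr\Big(A\ge(1-\delta)\,\sigma\sqrt t\,\big(\sqrt{2N}+\sqrt{N+D}\big)\Big)\ge\tfrac12\,\gamma\,e^{-(1/2+\delta)t}.$$

For intuition, take $D=0$ and $t=\log(K/s^2)$, and suppose the provider starts on about $\sqrt K$ accounts. After a fraction $x$ of the period, about $\sqrt K e^{-xt/2}$ of them are still on track. Their bills resemble those of about $Ke^{-xt}$ faithfully billed accounts. At every moment, the victims thus amount to one standard deviation of the number of honest accounts that look like them.

At the end, about $s$ victims remain. Their true counts are $\sigma\sqrt{Nt}$ below average, and their bills are $\sqrt2\,\sigma\sqrt{Nt}$ above it.

### 3.2 Constructing a Matching Audit via Soft Thresholding

An inflating policy can only increase a nondecreasing function of the reported counts. Its effect on one user therefore cannot be cancelled by its effect on another. Our audit uses nondecreasing functions that respond both to a surplus of unusually high bills and to a shortage of unusually low ones.

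Let $d=\sqrt2(\sigma\sqrt N+L)$. For a set of rounds $I$ and $r\ge0$, define

$$h_I(r)=\sigma\sqrt{2|I|r}+Lr,\qquad g_{I,r}(x)=\operatorname{sign}(x)\,\big(|x|-h_I(2r)\big)_+ .$$

> **Algorithm 2.** It audits the bills of all users.
>
> **Input:** number of blocks $H\le N$, false positive bound $\alpha\in(0,1)$.
>
> 1. Split the rounds into $H$ consecutive nonempty blocks of size at most $\lceil N/H\rceil$. A *window* is a union of consecutive blocks.
> 2. For each window $I$ and each $r\in\{0,\dots,N\}$, compute
> $$G_{I,r}=\frac1d\sum_{j=1}^K\Big(g_{I,r}(X_j(I))-\mathbb E\big[g_{I,r}(B_1(I))\big]\Big).$$
> 3. Flag the provider if some $G_{I,r}$ exceeds $c_r=2H(r+1)e^{-r}\sqrt{K/\alpha}$.

The audit needs neither the delay nor the number of victims as an input.

**Theorem 2.** *Algorithm 2 has false positive rate at most $\alpha$. For an integer $1\le r\le N$, let*

$$x_r=\sigma\sqrt{2(r+1)}\Big(\sqrt{2N}+\sqrt{N+D+2\lceil N/H\rceil}\Big)+(4r+1)L+(H+1)d.$$

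*Then, for every inflating policy with delay $D$ and every $s\ge1$,*

$$\Pr\big(\text{not flagged, and at least $s$ users have }A_j>x_r\big)\le\alpha+\frac{4H^2(r+2)^2}{\sqrt\alpha}\cdot\frac{\sqrt K}{s}\,e^{-r}.$$

Together, Proposition 1 and Theorem 2 give our main result.

**Theorem 3.** *Fix $P$. Let $K,N,s,D$ vary along a sequence such that $s\ge1$ and*

$$\ell:=\log(K/s^2)\to\infty,\qquad \ell/N\to0,\qquad D/N\to\kappa\in[0,1].$$

*Let $\mathcal V(c)$ be the event that at least $s$ users have $A_j\ge c\,\sigma\sqrt{N\ell}$, and let*

$$c^*(\kappa)=\sqrt2+\sqrt{1+\kappa}.$$

*i)* ***Below the threshold.*** *If $c<c^*(\kappa)$, there are $o(1)$-undetectable inflating policies with delay $D$ for which $\Pr(\mathcal V(c))\to1$.*

*ii)* ***Above the threshold.*** *If $c>c^*(\kappa)$, then Algorithm 2 with $H=\lceil\ell^{1/4}\rceil$ and $\alpha=1/\ell$ satisfies $\Pr(\mathcal V(c)\text{ and not flagged})\to0$, uniformly over inflating policies with delay $D$.*

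In particular, a delay of $o(N)$ rounds has no first-order value. Postponing all reports to the end of the period raises the constant from $1+\sqrt2$ to $2\sqrt2$.

To compare with classical sparse detection, write $s=K^{1-\beta}$ with $1/2<\beta<1$, and express the overcharge as $\sqrt{2\rho\log K}$ standard deviations $\sigma\sqrt N$.

| What the perturbation can depend on | Critical value of $\rho$ |
|---|---|
| No noise (Gaussian shifts; Ingster, 1997; Donoho and Jin, 2004) | $\beta-\frac12$ for $\beta\le\frac34$, and $(1-\sqrt{1-\beta})^2$ otherwise |
| Past and present noise (Theorem 3, $\kappa=0$) | $(3+2\sqrt2)(\beta-\frac12)$ |
| All noise (Theorem 3, $\kappa=1$) | $8(\beta-\frac12)$ |

Adaptivity thus raises the boundary everywhere and removes its change of regime at $\beta=3/4$.

### 3.3 Auditing a Single User Forever

We now return to the sequential setting of Velasco et al. (2025b), with one unending stream of requests. Let $A_n$ be the overcharge after $n$ requests, and let $\phi(n)=\sigma\sqrt{n\log\log n}$. The upper bound below also covers policies that sometimes under-report.

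**Theorem 4.** *Let $\alpha,\varepsilon\in(0,1)$.*

*i)* ***Auditor.*** *There is a sequential audit with false positive rate at most $\alpha$ such that the following holds for every online policy. Almost surely on the event that the provider is never flagged, $\limsup_n A_n/\phi(n)\le2\sqrt2$. Almost surely on the event that it is never flagged and $\inf_nA_n>-\infty$,*

$$\limsup_{n\to\infty}\frac{A_n}{\phi(n)}\le1+\sqrt2\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{A_n}{\sqrt{n/\log n}}=0.$$

*ii)* ***Provider.*** *There is an $\varepsilon$-undetectable online inflating policy for which $\limsup_nA_n/\phi(n)\ge1+\sqrt2$ almost surely.*

The peaks of an honest bill above its baseline have size $\sqrt2\,\phi(n)$. An undetectable overcharge can therefore exceed them by a factor of $1+1/\sqrt2$, although only at rare times.

**Remark.** The test $M_n=\prod_{i\le n}(1+\lambda_if(\widetilde Y_i))$ of Velasco et al. (2025b) permits much larger overcharges under their two weight schedules, even with an exact baseline. Assume its factors are bounded away from zero.

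For constant $\lambda_i=\lambda>0$, Jensen's inequality gives $\log M_n$ a negative drift under $P$, and hence under $P_\theta$ for small $\theta>0$. Applying $\Gamma_{0,\theta}$ to every request then yields a linear overcharge that, with positive probability, is never flagged.

For $\lambda_i=\lambda_0/i$, apply $\Gamma_{0,\theta_i}$ with $\theta_i=\theta/\log^2(i+1)$. The overcharge has order $n/\log^2n$, while $\sup_n\mathbb E[M_n]=1+O(\theta)$. Ville's inequality for $M_n/\mathbb E[M_n]$ bounds the flagging probability by $\alpha(1+O(\theta))$.

## 4 Discussion and Limitations

**Model access.** The sharp constants are information-theoretic. Algorithms 1 and 2 use conditional laws of tokenizations, and we do not claim that these can be computed efficiently. The audit in Theorem 4 is obtained non-constructively.

Theorem 2 does have an inexpensive version. Its proof uses only that the honest evidence terms are i.i.d., centered and bounded, with later rounds independent of $\mathcal F_i$. The auditor can thus use the length of one fresh generation for the same prompt as the baseline. The honest evidence is then symmetric, so the expectations in Algorithm 2 vanish. The theorem holds with $\sigma^2$ replaced by any upper bound on the variance of that evidence.

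**Reporting policies.** Theorem 3 needs a restriction on under-reporting. A provider who redraws every tokenization from its conditional law is perfectly undetectable and overcharges a constant fraction of users by $\sigma\sqrt N$, although it gains nothing on average. In Theorem 4, we have not shown that $2\sqrt2$ is attained by providers who accept unbounded cumulative losses.

**Evaluation.** Our results are theoretical. Lower-order terms may matter at realistic values of $K$ and $N$, and we have not optimized them. We also assume i.i.d. prompts, which excludes an auditor who chooses prompts adaptively.

## 5 Conclusions

We have determined how much a passed token audit protects an individual user. A provider who watches the true counts can keep a user's favorable fluctuation and bill an unfavorable one on top of it. For real-time reporting, these two gains produce the constant $1+\sqrt2$, both across many users and over an infinite horizon.

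## A Proofs

We use two classical results on the partial sums $B_n$ of i.i.d. centered variables with variance $\sigma^2$ and absolute value at most $L$.

The first is Bernstein's inequality (Boucheron et al., 2013, Chapter 2), in the maximal form given by Doob's inequality. For either sign and every $r\ge0$,

$$\Pr\Big(\max_{i\le n}(\pm B_i)>\sigma\sqrt{2nr}+Lr\Big)\le e^{-r}.\tag{1}$$

The second follows from the functional law of the iterated logarithm (Strassen, 1964). For every $c\in[0,1)$, almost surely,

$$\limsup_{n\to\infty}\ \max_{cn\le m\le n}\frac{|B_n-B_m|}{\phi(n)}\le\sqrt{2(1-c)}.\tag{2}$$

We also use three elementary facts about $\chi^2$:

- $\chi^2((1-p)\nu+p\mu\,\|\,\nu)=p^2\chi^2(\mu\|\nu)$.
- $1+\chi^2$ is multiplicative over product measures.
- Total variation distance is at most $\frac12\sqrt{\chi^2}$.

### A.1 Proof of Proposition 1

Write $\eta=\delta t$. Implicit constants depend only on $\sigma$ and $L$.

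**The tilted experiment.** Given $z(Y)$, the cumulant generating function of $f(Y)$ has derivative zero at the origin and a uniformly bounded third derivative. Expanding it and averaging over $z(Y)$ gives

$$\mathbb E_{P_\theta}[f]=\theta\sigma^2+O(\theta^2),\qquad \mathbb E_{P_\theta}\Big[\log\frac{P_\theta}{P}\Big]=\frac{\theta^2\sigma^2}{2}+O(|\theta|^3).\tag{3}$$

Moreover, $|\log(P_\theta/P)|\le2L|\theta|$. All tilts in Algorithm 1 are $O(\sqrt{t/N})$.

Let $\Pr^*$ be the law under which the pairs $(Y_i,Y_i')$ are independent, with $Y_i\sim P_{-u_i}$ and $Y_i'\sim\Gamma_{u_i,v}(Y_i,\cdot)$. Under $\Pr^*$, the candidates $Y'_i$ are i.i.d. with law $P_v$. The likelihood ratio of $\Pr^*$ to $\Pr$ on the first $i$ pairs is $R_i$.

Direct calculation gives

$$a_D=\frac{2tD}{N+D},\qquad e^{-a_D}=\gamma^2,\qquad 2a_N-a_D=t=b_N,\qquad b_D\le a_D.$$

The function $b_i-2a_i$ is affine on $D\le i\le N$. Checking its two endpoints shows that

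$$b_i-2a_i\le-a_D\qquad\text{for }D\le i\le N.\tag{4}$$

**The probability of a large overcharge.** Under $\Pr^*$, both $\log R_i$ and $\log\Lambda_i$ are sums of independent variables with total variance $O(t)$. By (3), their means differ from $a_i$ and $b_i$ by $O(t\sqrt{t/N})$, which is at most $\eta/2$ for large $C$. Kolmogorov's maximal inequality then shows that all rounds are on track with $\Pr^*$-probability $1-O(1/(\delta^2t))$.

Under $\Pr^*$, the sum $\sum_i(f(Y_i')-f(Y_i))$ has variance $O(N)$ and mean

$$\sigma^2\sum_{i\le N}(v+u_i)+O(t)=\sigma\sqrt t\,\big(\sqrt{2N}+\sqrt{N+D}\big)+O(t).$$

Let $\mathcal S$ be the event that all rounds are on track and this sum is at least $(1-\delta)\sigma\sqrt t(\sqrt{2N}+\sqrt{N+D})$. By Chebyshev's inequality, $\Pr^*(\mathcal S)\ge1/2$ for large $C$.

On $\mathcal S$, every candidate is reported, so the sum equals $A$. Changing measure gives

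$$\Pr(\mathcal S)=\mathbb E^*[\mathbf 1_{\mathcal S}/R_N]\ge\tfrac12e^{-a_N-\eta}=\tfrac12\gamma e^{-t/2-\eta}.$$

This proves the second claim.

**The divergence.** Let $\mathcal C$ be the event that the first $D$ rounds are on track. For $y=(y_1,\dots,y_N)$ in the support of $P^N$, define

$$\nu(y)=\Pr(\mathcal C,\ Y_{1:N}=y),\qquad \nu'(y)=\Pr(\mathcal C,\ \widetilde Y_{1:N}=y).$$

Outside $\mathcal C$ the policy is faithful, so $\widetilde P-P^N=\nu'-\nu$. Both measures are nonnegative, and hence

$$\chi^2(\widetilde P\|P^N)\le\sum_y\frac{\nu(y)^2}{P^N(y)}+\sum_y\frac{\nu'(y)^2}{P^N(y)}.\tag{5}$$

Since $\nu\le P^N$, the first sum is at most $\Pr(\mathcal C)$. Markov's inequality and $\mathbb E[R_D]=1$ bound this probability by $e^{\eta-a_D}$.

For the second sum, let $\tau$ be the first round that is off track, or $N$ if there is none. On $\mathcal C$ we have $\tau\ge D$. For large $C$, a single round changes $\log R_i-a_i$ and $\log\Lambda_i-b_i$ by at most $\eta$. Therefore

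$$R_\tau\ge e^{a_\tau-2\eta},\qquad \Lambda_\tau\le e^{b_\tau+2\eta}.\tag{6}$$

For $D\le i\le N$, let $w_i(y)=\Pr^*(\mathcal C,\tau=i\mid Y'_{1:N}=y)$. Then $\sum_iw_i(y)\le1$. The event $\mathcal C\cap\{\tau=i\}$ depends only on the first $i$ pairs, so by independence $w_i(y)$ depends only on $y_{1:i}$.

After round $\tau$, the reports are fresh draws from $P$. Changing measure and using (6), we obtain

$$\begin{aligned}
\nu'(y)&=\sum_i\Pr(\mathcal C,\tau=i,Y'_{1:i}=y_{1:i})\prod_{m>i}P(y_m)\\
&\le\sum_ie^{2\eta-a_i}\,w_i(y)\prod_{m\le i}P_v(y_m)\prod_{m>i}P(y_m)\\
&=P^N(y)\,e^{2\eta}\sum_iw_i(y)\Lambda_i(y)e^{-a_i}.
\end{aligned}$$

By (6), $w_i(y)>0$ implies $\Lambda_i(y)\le e^{b_i+2\eta}$. The Cauchy–Schwarz inequality and (4) now give

$$\Big(\frac{\nu'(y)}{P^N(y)}\Big)^2\le e^{4\eta}\sum_iw_i(y)\Lambda_i(y)^2e^{-2a_i}\le e^{6\eta-a_D}\sum_iw_i(y)\Lambda_i(y).$$

Finally, $\mathbb E_{P^N}[w_i\Lambda_i]=\Pr^*(\mathcal C,\tau=i)$, and these probabilities sum to at most one. The second sum in (5) is thus at most $e^{6\eta-a_D}$, which proves the first claim. ∎

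### A.2 Proof of Theorem 2

**False positives.** The function $h_I$ is subadditive, so (1) gives

$$\Pr\big(|g_{I,r}(B_j(I))|>h_I(x)\big)\le2e^{-2r}e^{-x}\qquad\text{for }x\ge0.$$

Let $Z$ be a standard exponential variable. Integrating this tail bound and applying Minkowski's inequality, we get

$$\mathbb E\big[g_{I,r}(B_j(I))^2\big]\le2e^{-2r}\,\mathbb E[h_I(Z)^2]\le2e^{-2r}d^2.$$

Let $G^0_{I,r}$ be the statistic $G_{I,r}$ computed from the true outputs. It is centered and has variance at most $2Ke^{-2r}$. There are at most $H^2$ windows, so Chebyshev's inequality gives

$$\Pr\big(|G^0_{I,r}|>c_r\text{ for some }I,r\big)\le\sum_{r\ge0}\frac{\alpha}{2(r+1)^2}\le\alpha.\tag{7}$$

This bounds the false positive rate.

**Consequences of passing the audit.** Let $\mathcal G$ be the event that the provider is not flagged and that $|G^0_{I,k}|\le c_k$ for all $I,k$. On $\mathcal G$,

$$\sum_j\big[g_{I,k}(X_j(I))-g_{I,k}(B_j(I))\big]\le2c_kd.$$

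Every summand is nonnegative because the policy is inflating. Also, $g_{I,k}$ has slope one outside $[-h_I(2k),h_I(2k)]$. The summand of user $j$ is therefore at least $d$ if $A_j(I)\ge d$ and one of the following holds:

$$k=0,\qquad X_j(I)\ge h_I(2k)+d,\qquad B_j(I)\le-h_I(2k)-d.\tag{8}$$

On $\mathcal G$, for each $I$ and $k$, at most $2c_k$ users have $A_j(I)\ge d$ and satisfy one of the conditions in (8).

**Exceptional users.** Fix a block $a$, and let $e_a$ be its last round. Let $I_a$ be the smallest window that starts with block $a$ and contains round $\min(e_a+D,N)$. Let $J_a$ be the possibly empty set of rounds after $I_a$, and let $S_a=I_a\cup J_a$. Then $|I_a|\le D+2\lceil N/H\rceil$.

Let $U_{a,0}$ be the set of users whose overcharge in block $a$ is at least $d$. Define

$$\begin{aligned}
U_{a,k}&=\{j\in U_{a,0}:B_j(I_a)\le-h_{I_a}(2k)-d\}&&(1\le k\le r),\\
V_{a,k}&=\{j\in U_{a,k}:B_j(J_a)<-h_{J_a}(r-k)\}&&(0\le k<r),\\
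W_a&=\{j\in U_{a,0}:X_j(S_a)\ge h_{S_a}(2r)+d\}.
\end{aligned}$$

By (8), on $\mathcal G$ we have $|U_{a,k}|\le2c_k$ for $0\le k\le r$, and $|W_a|\le2c_r$.

The policy has delay $D$, so $U_{a,k}$ is $\mathcal F_{\max I_a}$-measurable. The sums $B_j(J_a)$ are independent of this $\sigma$-field. By (1),

$$\mathbb E\big[|V_{a,k}|\mathbf 1_{\mathcal G}\big]\le\mathbb E\big[|V_{a,k}|\,\mathbf 1\{|U_{a,k}|\le2c_k\}\big]\le2c_ke^{-(r-k)}\le2c_r.$$

Call a user *exceptional* if, for some block $a$, it belongs to $U_{a,r}$, to $W_a$, or to one of the sets $V_{a,k}$. By Markov's inequality,

$$\Pr(\mathcal G\text{ and at least $s$ users are exceptional})\le\frac{2H(r+2)c_r}{s}\le\frac{4H^2(r+2)^2}{\sqrt\alpha}\cdot\frac{\sqrt K}{s}e^{-r}.\tag{9}$$

**All other users.** Let $j$ be a user who is not exceptional. If $j$ belongs to no $U_{a,0}$, then $A_j<Hd\le x_r$.

Otherwise, take the first block $a$ with $j\in U_{a,0}$, and the largest $k$ with $j\in U_{a,k}$. Then $k<r$, and $j$ lies outside $U_{a,k+1}$, $V_{a,k}$ and $W_a$. Consequently,

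$$\begin{aligned}
A_j&\le(H-1)d+X_j(S_a)-B_j(I_a)-B_j(J_a)\\
&\le(H+1)d+h_{S_a}(2r)+h_{I_a}(2k+2)+h_{J_a}(r-k).
\end{aligned}$$

In the three $h$ terms, the multiples of $L$ sum to $(3r+k+2)L\le(4r+1)L$. The square-root part of $h_{S_a}(2r)$ is at most $\sigma\sqrt{2(r+1)}\sqrt{2N}$. For the other two square roots, the Cauchy–Schwarz inequality gives

$$\sqrt{4|I_a|(k+1)}+\sqrt{2|J_a|(r-k)}\le\sqrt{(4|I_a|+2|J_a|)(r+1)}\le\sqrt{2(r+1)(N+|I_a|)}.$$

Thus $A_j\le x_r$. The theorem follows from (7) and (9). ∎

### A.3 Proof of Theorem 3

#### A.3.1 Proof of Part i)

Choose $\delta\in(0,1)$ such that $(1-\delta)c^*(\kappa)/\sqrt{1+12\delta}>c$, and set $t=\ell/(1+12\delta)$. Proposition 1 applies far enough along the sequence.

Independently for each user, run Algorithm 1 with probability

$$p=\gamma^{-1}e^{-4\delta t}K^{-1/2},$$

and otherwise report faithfully. We have $p\le1$ because $\gamma^{-1}\le e^{t/2}\le\sqrt K$.

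Each user's reports have $\chi^2$ divergence at most $2e^{-2\delta t}/K$ from faithful reports. The divergence of the whole transcript is therefore at most $\exp(2e^{-2\delta t})-1$, which tends to zero.

The number of users who reach the overcharge in Proposition 1 is binomial, with mean at least

$$\tfrac12\sqrt K\,e^{-(1/2+5\delta)t}=\tfrac12\,s\,e^{\delta t}.$$

By Chebyshev's inequality, this number is at least $s$ with probability tending to one. By the choice of $\delta$, that overcharge eventually exceeds $c\,\sigma\sqrt{N\ell}$. ∎

#### A.3.2 Proof of Part ii)

Apply Theorem 2 with $r=\lceil\ell/2+4\log\ell\rceil$, which is eventually at most $N$. Since $\sqrt K/s=e^{\ell/2}$, the probability bound is

$$\ell^{-1}+O\big(\ell^{1/2}\cdot\ell^2\cdot\ell^{1/2}\cdot\ell^{-4}\big)=O(1/\ell).$$

Moreover, $(4r+1)L=O(\ell)$ and $(H+1)d=O(\ell^{1/4}\sqrt N)$ are both $o(\sqrt{N\ell})$. Hence $x_r/(\sigma\sqrt{N\ell})\to c^*(\kappa)<c$. ∎

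### A.4 Proof of Theorem 4

Let $B_n=\sum_{i\le n}f(Y_i)$ and $X_n=\sum_{i\le n}f(\widetilde Y_i)$, so that $A_n=X_n-B_n$.

#### A.4.1 Proof of Part i)

**The audit.** For $n\ge3$, let $\omega_n=(n^{3/2}\sqrt{\log n}\,\log\log n)^{-1}$. Consider the two properties

$$\limsup_{n\to\infty}\max_{0\le m\le n}\frac{|X_n-X_m|}{\phi(n)}\le\sqrt2,\qquad\sum_{n\ge3}\omega_nX_n\text{ converges}.\tag{10}$$

Both hold almost surely with $B$ in place of $X$. The first is (2). For the second, let

$$\lambda_i=\sum_{m\ge\max(i,3)}\omega_m=O\big((\sqrt{i\log i}\,\log\log i)^{-1}\big).$$

Summation by parts gives

$$\sum_{m=3}^n\omega_mB_m=\sum_{i\le n}\lambda_if(Y_i)-\lambda_{n+1}B_n.$$

The series on the right converges almost surely because $\sum_i\lambda_i^2<\infty$. The last term tends to zero by (2).

We turn (10) into an audit by an argument of Ville (1939). Transcripts form a countable product of countable discrete spaces, on which every Borel probability measure is outer regular. The transcripts that violate (10) form a null set under faithful reporting. They therefore lie in an open set $O$ of faithful probability at most $\alpha$.

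Flag the provider as soon as every continuation of the observed prefix lies in $O$. This happens at a finite time exactly when the transcript belongs to $O$. The false positive rate is thus at most $\alpha$, and a provider who is never flagged satisfies (10).

**First consequences.** On the event of never being flagged, (2) and (10) give $\limsup_n|A_n|/\phi(n)\le2\sqrt2$ almost surely. Also, $\sum_n\omega_nA_n$ converges.

From now on, we work on the event that, in addition, $\inf_nA_n>-\infty$. Since $\sum_n\omega_n<\infty$, it follows that

$$\sum_n\omega_n(A_n)_+<\infty.\tag{11}$$

As $\sum_n\omega_n\sqrt{n/\log n}=\infty$, this proves the claim about the limit inferior.

**The true count after an overcharge.** Fix $\zeta>1$ and an integer $H\ge2$. Let $n_k=\lfloor\zeta^k\rfloor$, and call $(n_{k-1},n_k]$ cell $k$. We consider only $k\ge k_0$, for a large constant $k_0$.

A cell is *active* if $A_n\ge\sqrt n$ throughout it. Whether cell $k$ is active is $\mathcal F_{n_k}$-measurable. An active cell contributes at least a constant multiple of $\pi_k=1/(\sqrt k\log k)$ to (11). Hence the sums

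$$Z_k=\sum_{k_0\le l\le k}\pi_l\,\mathbf 1\{l\text{ is active}\}$$

are bounded on our event.

Let $F_k$ be the event that $B_{n_k}-B_n>\zeta^2\phi(n)$ for some $n\in(n_k,n_{k+H}]$. Set $r=(\zeta/2)\log k$. For $n$ in cell $l\in(k,k+H]$, we have $n_l\le\zeta n$ and $\log\log n\sim\log k$. For large $k_0$, it follows that

$$\sigma\sqrt{2n_lr}+Lr\le\zeta^2\phi(n).$$

Applying (1) once for each of these $H$ cells gives

$$\Pr(F_k\mid\mathcal F_{n_k})\le Hk^{-\zeta/2}\le\pi_k.$$

For every integer $M$, therefore,

$$\mathbb E\sum_k\mathbf 1\{k\text{ is active},\,Z_k\le M\}\,\mathbf 1_{F_k}\le\mathbb E\sum_k\pi_k\mathbf 1\{k\text{ is active},\,Z_k\le M\}\le M.$$

Almost surely on our event, $F_k$ thus occurs for only finitely many active cells.

**The limit superior.** Take a large $n$, in cell $l$. Let $m$ be the last index in $[n_{l-H},n]$ with $A_m<\sqrt m$, or let $m=n_{l-H}$ if there is none. Since $2\sqrt2<3$, for large $n$ we have

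$$A_m\le\max\{\sqrt n,\,3\phi(n_{l-H})\}\le3\zeta^{(1-H)/2}\phi(n).$$

Let $k$ be the smallest index with $n_{k-1}\ge m$, and let $m'=\min(n_k,n)$. Then $\zeta^{-2}m'\le m\le m'$ and $n\le n_{k+H}$.

If $n_k<n$, cell $k$ lies in $(m,n]$ and is therefore active. For large $n$, the event $F_k$ then fails, so $B_{m'}-B_n\le\zeta^2\phi(n)$. If $n_k\ge n$, the same inequality is trivial.

Now decompose

$$A_n=A_m+(X_n-X_m)+(B_m-B_{m'})+(B_{m'}-B_n).$$

Bounding the second term by (10) and the third by (2), we obtain

$$\limsup_n\frac{A_n}{\phi(n)}\le3\zeta^{(1-H)/2}+\sqrt2+\sqrt{2(1-\zeta^{-2})}+\zeta^2.$$

Let $H\to\infty$, and then let $\zeta\downarrow1$ along a sequence. The right-hand side tends to $1+\sqrt2$. ∎

#### A.4.2 Proof of Part ii)

Divide the requests into consecutive epochs of lengths $N_k=k^k$. Choose $\delta_k\in(0,1/12]$ tending to zero so slowly that, for all large $k$,

$$C(\delta_k,\sigma,L)\le\tfrac12\log k,\qquad\delta_k\log k\ge2\log\log k.$$

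Set $t_k=(\log k)/(1+12\delta_k)$. For all large $k$, Proposition 1 applies with these parameters, and $\delta_kt_k\ge\log\log k$.

Independently in each epoch $k\ge k_0$, run Algorithm 1 with $D=0$ with probability $k^{-1/2}e^{-4\delta_kt_k}$. Otherwise, report faithfully. The reports of epoch $k$ have $\chi^2$ divergence at most

$$\frac{2e^{-2\delta_kt_k}}{k}\le\frac{2}{k\log^2k}.$$

These bounds are summable. For large $k_0$, every finite prefix of the transcript is therefore within total variation distance $\varepsilon$ of a faithful one, and so is the infinite transcript.

By Proposition 1, the overcharge in epoch $k$ is at least $(1-\delta_k)(1+\sqrt2)\sigma\sqrt{N_kt_k}$ with probability at least

$$\tfrac12k^{-1/2}e^{-(1/2+5\delta_k)t_k}\ge\frac1{2k}.$$

These events are independent, so infinitely many of them occur almost surely.

Epoch $k$ ends at a time $n\sim N_k$ with $\log\log n\sim t_k$. Earlier epochs contribute a nonnegative overcharge. Hence $\limsup_nA_n/\phi(n)\ge1+\sqrt2$ almost surely. ∎
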